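# A Candidate Decomposition Framework for Causal Structure Learning in the Presence of Latent Variables and Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

The divide-and-conquer framework DiCoLa of Li et al. (2026a) recovers a partial ancestral graph when latent variables are present. It excludes selection bias, and its bound on the number of conditional independence (CI) tests is exponential in the size $k_{\max}$ of the largest subproblem. We give a sound and complete framework that allows selection bias and is polynomial in $k_{\max}$ on graphs of bounded degree. For $n$ observed variables and fixed maximum degree $\Delta\ge7$, it uses $O(n^2+nk^{\lceil\Delta/2\rceil})$ tests without selection bias and $O(n^2+nk^{\Delta})$ tests with it, where $k\le k_{\max}$ is a width parameter. In terms of $n$ alone, this lowers the $O(n^{2\Delta+4})$ bound of FCI+ to $O(n^{\lceil\Delta/2\rceil+1})$ and $O(n^{\Delta+1})$. We also prove lower bounds of $\Omega(n^{\lceil\Delta/2\rceil-1})$ and $\Omega(n^{\Delta-6})$. The optimal exponent is therefore $\Delta/2+O(1)$ with latent variables, and $\Delta+O(1)$ once selection bias is allowed.

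## 1 Introduction

Constraint-based causal discovery reconstructs a causal graph from CI relations. When some common causes are unmeasured, or the sample has been selected, the observed relations are described by a maximal ancestral graph (MAG). The target is then the partial ancestral graph (PAG) of its Markov equivalence class. The FCI algorithm recovers this PAG (Spirtes et al., 1995; Zhang, 2008), but may use exponentially many tests even on sparse graphs.

Li et al. (2026a) reduce this cost by recursive decomposition. Their framework, DiCoLa, splits the variables along a relation $\mathbf A\perp\mathbf B\mid\mathbf C$, learns on $\mathbf A\cup\mathbf C$ and $\mathbf B\cup\mathbf C$, and merges the results. Their Theorem 4 proves soundness and completeness in the absence of selection bias. They leave open both selection bias and the efficient treatment of graphs without useful splits. The second difficulty already arises at degree two, since a bidirected path admits no split.

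This raises the following question:

> *How many CI tests are needed to learn a sparse MAG that may have large indecomposable parts and may be affected by selection bias?*

We determine the exponent up to an additive constant. Our contributions are as follows.

- We show that a bounded set of candidate parents can be computed for each vertex, and that these sets can be merged into the true skeleton (Theorems 1–3).
- We propose a framework, **CanDec**, that is sound and complete for all MAGs and attains the bounds in Table 1 (Theorem 4).
- We prove lower bounds for all algorithms, including randomized ones (Theorem 5). They rule out any bound of the form $f(\Delta)\,n^{O(1)}$.

**Table 1.** Numbers of CI tests for fixed $\Delta\ge7$. Here $k\le k_{\max}\le n$, and $m$ is the number of leaves of DiCoLa. The L-MARVEL bound is shown for MAGs without selection bias.

| | No selection bias | Arbitrary selection bias |
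|---|---|---|
| DiCoLa with FCI | $O(mn^2+mk_{\max}^22^{k_{\max}})$ | not covered |
| L-MARVEL | $O(n^2+nk^22^k)$ | see Section 2 |
| FCI+ | $O(n^{2\Delta+4})$ | $O(n^{2\Delta+4})$ |
| **CanDec** | $O(n^2+nk^{\lceil\Delta/2\rceil})$ | $O(n^2+nk^{\Delta})$ |
| **Lower bound** | $\Omega(n^2+nk^{\lceil\Delta/2\rceil-2})$ | $\Omega(n^2+nk^{\Delta-7})$ |

## 2 Related Work

**In the absence of latent variables.** The PC algorithm uses $O(n^{\Delta+2})$ tests (Spirtes et al., 2000). Xie and Geng (2008) introduced the recursive decomposition that DiCoLa extends. MARVEL uses $O(n^2)$ tests at fixed degree (Mokhtarian et al., 2021). Shiragur et al. (2024) and Franquesa Monés et al. (2026) learn by enlarging an ancestrally closed set, an idea that we also use.

**In the presence of latent variables.** FCI+ (Claassen et al., 2013) has the best bound in terms of $n$ and $\Delta$ that we know of. Its authors set the goal of approaching the cost of PC. Our merging step adapts their hierarchy of minimal separating sets. Our rule for discarding candidates is related to the ancestral inference rules of Claassen and Heskes (2011) and the collider checks of RFCI (Colombo et al., 2012). We compute Markov blankets by total conditioning (Pellet and Elisseeff, 2008).

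L-MARVEL (Akbari et al., 2021; Mokhtarian et al., 2025) eliminates removable vertices. It allows selection bias as long as such vertices exist, which fails for an undirected four-cycle. Its exponential lower bound does not restrict the degree. Li et al. (2026b) allow selection bias when learning the structure around one target.

**Gap to our work.** To our knowledge, no complete method for bounded-degree MAGs was known to match the PC bound, and no lower bound had an exponent of $n$ that grows with the degree.

## 3 Preliminaries

### 3.1 Terminology

**Ancestral graph.** We follow Richardson and Spirtes (2002). Edges are directed, bidirected or undirected. We write $\mathrm{Pa}$, $\mathrm{Ch}$ and $\mathrm{Sp}$ for parents, children and spouses. The *boundary* $\mathrm{Bd}(X)$ consists of the parents and undirected neighbors of $X$. The set $\mathrm{Un}$ contains all vertices with an undirected edge.

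A vertex $U$ is *anterior* to $V$ if some path from $U$ to $V$ uses only undirected edges and edges directed toward $V$. The sets $\mathrm{An}(X)$, $\mathrm{De}(X)$ and $\mathrm{Ant}(X)$ of ancestors, descendants and anterior vertices all include $X$.

A graph is *ancestral* if no vertex of $\mathrm{Un}$ has an arrowhead, and an edge between $U$ and $V$ has an arrowhead at $U$ only when $U\notin\mathrm{Ant}(V)$. Hence a vertex outside $\mathrm{Un}$ is anterior only to its descendants.

**M-separation.** We write $X\perp Y\mid\mathbf Z$ if every path between $X$ and $Y$ has a non-collider in $\mathbf Z$ or a collider outside $\mathrm{An}(\mathbf Z)$. A *MAG* is an ancestral graph in which every non-adjacent pair has such a separating set.

**Markov blanket.** The blanket $\mathrm{MB}(X)$ consists of the vertices joined to $X$ by a *collider path*, that is, a path whose interior vertices are all colliders. The *augmented graph* joins each vertex to its blanket. We put $b=\max_X|\mathrm{MB}(X)|$.

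**Width.** A *district* is a connected component of the bidirected part of the graph, possibly a single vertex. The *width* $k$ is the maximum of $|\mathbf D\cup\mathrm{Pa}(\mathbf D)|$ over districts $\mathbf D$.

**Proposition 1.** *A MAG of maximum degree at most $\Delta$ has $b\le\Delta k$. Every decomposition tree of DiCoLa has a leaf of size at least $k$.*

### 3.2 Problem Setup

The data come from a causal DAG with observed variables $\mathbf O$, latent variables and selection variables. Under the Markov and faithfulness conditions, the observed CI relations are the m-separations of a MAG $\mathcal M$ on $\mathbf O$. Without selection bias, $\mathcal M$ has no undirected edges.

Let $n=|\mathbf O|$, and let $\Delta\ge1$ bound the degree of $\mathcal M$. A *test* asks an oracle whether $X\perp Y\mid\mathbf Z$. Answers are cached. Constants in bounds on the number of tests depend only on $\Delta$.

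**Goal.** Recover the PAG of $\mathcal M$ with as few tests as possible.

## 4 Foundations of Candidate Decomposition

This section addresses the following question:

> *Which separations must be found before the rest of the problem reduces to choices within sets of bounded size?*

We maintain an undirected graph $\mathcal G$, with neighborhoods $N(X)$, together with stored separating sets. They change only through the following routines.

**Algorithm 1: Basic routines**

- **Try**$(X,Y,\mathbf Z)$. If $XY$ is an edge of $\mathcal G$ and $X\perp Y\mid\mathbf Z$, call Store$(X,Y,\mathbf Z)$.
- **Store**$(X,Y,\mathbf Z)$.
  1. Delete single vertices from $\mathbf Z$ for as long as separation can be preserved. Store the result $\mathbf S$ as $\mathrm{Sep}(X,Y)=\mathrm{Sep}(Y,X)$. Delete the edge $XY$ if it is present.
  2. For each $U\in\mathrm{MB}(X)\setminus(\mathbf S\cup\{Y\})$, test $U\perp Y\mid\mathbf S$ and call Try$(X,U,\mathbf S)$. Do the same with $X$ and $Y$ exchanged.
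- **Initialize.** Test each pair given all other variables, and set $\mathcal G$ to the resulting augmented graph. Call Store$(X,Y,\mathrm{MB}(X))$ once for each pair at distance two in the augmented graph.

The results below hold at any time after initialization when no call is in progress.

**Definition 1 (Settled and clean vertices).** Let $L(X)$ be the set of vertices $W\notin\mathrm{Bd}(X)\cup\{X\}$ such that no child or spouse of $X$ is anterior to $W$. The vertex $X$ is *settled* if $N(X)\cap L(X)=\emptyset$. It is *clean* if $N(X)\cap\mathrm{Ant}(X)=\mathrm{Bd}(X)$.

The set $\mathrm{Bd}(X)$ separates $X$ from each vertex of $L(X)$ (Lemma 3). Every settled vertex is clean, and both properties persist as edges are deleted.

**Definition 2 (Candidates).** A vertex $W$ is a *witness* against $U\in N(X)$ if $\mathbf S=\mathrm{Sep}(X,W)$ is stored, $U\notin\mathbf S$, and $U\not\perp W\mid\mathbf S$. The *candidate set* $C(X)$ consists of the vertices of $N(X)$ that have no witness.

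Store performs all tests needed to compute the candidate sets.

**Theorem 1.** *The following hold for every vertex $X$ of a MAG.*

*(a) $\mathrm{Bd}(X)\subseteq C(X)$.*

*(b) Every parent of a vertex of $C(X)\setminus\mathrm{Ant}(X)$ lies in $C(X)\cup\{X\}$.*

*(c) If $X$ is clean, every settled vertex of $C(X)$ is within distance two of $X$ in $\mathcal M$.*

Thus $|C(X)|\le\Delta^2$ once all vertices are settled, however many false edges remain. Without selection bias, a candidate set becomes small much earlier.

**Theorem 2.** *Let $\mathcal M$ have no undirected edges and maximum degree at most $d=2h$, where $h\ge1$. Suppose that every vertex with fewer than $h$ parents, or with a blanket of size at most $d^2$, is settled. Then $|C(X)|\le2d^4$ for every clean vertex $X$.*

Theorem 2 lets the algorithm recognize its progress without knowing a causal order. It remains to remove the false edges that survive when all vertices are settled.

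**Definition 3 (Chains and hulls).** A *chain* is a sequence $W_0,\dots,W_r$ such that, for $0<i<r$, the set $\mathrm{Sep}(W_{i-1},W_{i+1})$ is stored and contains $W_i$. The set $\mathrm{Hull}(\mathbf Q)$ is the smallest superset of $\mathbf Q$ that contains every chain whose two ends it contains. Put
$$
S(X,Y,\mathbf Q)=\bigl(\mathrm{Hull}(\{X,Y\}\cup\mathbf Q)\cap\mathrm{MB}(Y)\bigr)\setminus\{X\}.
$$

**Theorem 3.** *Let $\mathcal M$ be any MAG. If all vertices are settled and $\mathcal G$ is not the skeleton of $\mathcal M$, then some edge $XY$ of $\mathcal G$ satisfies*
$$
X\perp Y\mid S\bigl(X,Y,\mathrm{Bd}(X)\cup\mathrm{Bd}(Y)\bigr).
$$

FCI+ searches through $O(n^{2\Delta})$ starting sets for its corresponding closure. By Theorem 1, we need at most $4^{\Delta^2}$.

## 5 Implementation of Candidate Decomposition

### 5.1 Settling the Vertices

A vertex can be settled by enumerating its possible boundaries. Without selection bias we can halve the exponent, because a vertex with many parents has few spouses. For such a vertex we enumerate the spouses and condition on a set that avoids their descendants.

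Put $h=\lceil\Delta/2\rceil$ and $d=2h$. Initially no vertex is marked.

**Algorithm 2: Local learning**

- **Settle**$(Y,\mathbf S)$. Call Try$(Y,W,\mathbf S)$ for each $W\in\mathrm{MB}(Y)\setminus\mathbf S$.
- **Sweep.**
  1. While some unmarked $X$ has $|C(X)|\le2d^4$, mark $X$, fix $\mathbf K=C(X)\cup\{X\}$, and call Settle$(U,\mathbf S)$ for all $U\in\mathbf K$ and $\mathbf S\subseteq\mathbf K\setminus\{U\}$ with $|\mathbf S|\le d$.
  2. Set $\mathbf P$ to the largest set of marked vertices such that $C(X)\subseteq\mathbf P$ for all $X\in\mathbf P$.
- **Search**$(Y,r)$. A *guess* consists of a set $\mathbf R\subseteq\mathrm{MB}(Y)\cap\mathbf P$ with $|\mathbf R|\le r$ and, for each $V\in\mathbf R$, a set $\Gamma_V\subseteq\{T\in\mathbf P:V\in C(T)\}$. For each guess:
  1. Let $\mathbf D$ consist of $\mathbf R$ and all terms of chains that begin with $V,T$, where $V\in\mathbf R$ and $T\in\Gamma_V$. Put $\mathbf Z=(\mathrm{MB}(Y)\cap\mathbf P)\setminus\mathbf D$.
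  2. Call Try$(Y,W,\mathbf Z\setminus\{W\})$ for each $W\in\mathbf Z$. Abandon the guess once $d+1$ of these calls have found dependence.

### 5.2 The CanDec Framework

**Algorithm 3: CanDec**

- **Phase 1: Division into blankets.** Call Initialize.
- **Phase 2: Local learning.** If selection bias is allowed, call Settle$(Y,\mathbf S)$ for all $Y$ and all $\mathbf S\subseteq\mathrm{MB}(Y)$ with $|\mathbf S|<\Delta$. Otherwise:
  1. Call Settle$(Y,\mathbf S)$ for all $Y$ and all $\mathbf S\subseteq\mathrm{MB}(Y)$ with $|\mathbf S|<h$. Call Sweep.
  2. While some $Y\notin\mathbf P$ has not been searched with the current value of $\mathrm{MB}(Y)\cap\mathbf P$, call Search$(Y,h-1)$ and then Sweep.
  3. Call Search$(Y,h)$ for every $Y\notin\mathbf P$. Then call Sweep once.
- **Phase 3: Merging.** Freeze the candidate sets. For every ordered pair $X,Y$ adjacent in $\mathcal G$ and every $\mathbf Q\subseteq C(X)\cup C(Y)$, call Try$(X,Y,S(X,Y,\mathbf Q))$. Repeat until a full pass deletes no edge. Orient $\mathcal G$ by the rules of Zhang (2008).

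**Theorem 4 (Soundness, Completeness and Complexity).** *Given a CI oracle for a MAG of maximum degree at most $\Delta$ and width $k$, CanDec returns its PAG. The number of tests is*

*(a) $O\bigl(n^2+nk^{\max\{4,\lceil\Delta/2\rceil\}}\bigr)$ when selection bias is assumed absent;*

*(b) $O\bigl(n^2+nk^{\max\{4,\Delta\}}\bigr)$ under arbitrary selection bias.*

**Complexity analysis.** By Proposition 1, both bounds hold with $k$ replaced by the $k_{\max}$ of the best possible DiCoLa tree. Since $k\le n$, they improve on the FCI+ bound for every $\Delta\ge1$. Chains and hulls are computed by reachability on ordered pairs of vertices, so the running time is also polynomial for fixed $\Delta$.

**Remark 1.** The test bounds hold even if $\Delta$ is unknown. Run CanDec with trial bounds $\delta=1,2,\dots$. Abort a run if it exceeds the budget proved for $\delta$ in Appendix B.6, which depends only on $\delta$, $n$ and the observed value of $b$. Accept a completed run if $\mathcal G$ has degree at most $\delta$. Since $\mathcal G$ always contains the skeleton, an accepted bound is valid. The run with $\delta=\Delta$ is accepted.

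## 6 Lower Bounds

**Theorem 5.** *Fix $\Delta\ge7$ and let $2\le k\le n$. Consider an algorithm that returns the correct skeleton with probability at least $2/3$ on every $n$-vertex MAG of degree at most $\Delta$ and width at most $k$. Its worst-case expected number of tests is*

*(a) $\Omega\bigl(n^2+nk^{\lceil\Delta/2\rceil-2}\bigr)$, even if the MAG is promised to have no undirected edges;*

*(b) $\Omega\bigl(n^2+nk^{\Delta-7}\bigr)$ if undirected edges are allowed.*

Taking $k=n$ gives the lower bounds in the abstract. The next result explains why an extension of DiCoLa to selection bias needs a parameter besides the leaf size.

**Proposition 2.** *For each $n\ge4$, there is a DAG with $k=k_{\max}=3$ on which every deterministic algorithm that is correct for all MAGs uses at least $2^{n-2}$ tests.*

## 7 Conclusions and Discussions

Candidate decomposition gives sound and complete learning under arbitrary selection bias. At bounded degree it replaces the exponential dependence on leaf size by a polynomial whose exponent is optimal up to an additive constant.

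Several limitations remain. For $\Delta\ge7$, the upper and lower bounds differ by factors of at most $k^2$ without selection bias and $k^7$ with it. Our constants grow rapidly with $\Delta$, so DiCoLa's bound can be smaller on graphs with high degree and small leaves. Finally, the results concern an exact oracle and allow large conditioning sets. We make no claim about finite-sample accuracy.

## Appendix A: Detailed Preliminaries

A *walk* may repeat vertices, and each interior occurrence is a collider or a non-collider. A walk between $X$ and $Y$ is *open* given $\mathbf Z$ if its non-colliders lie outside $\mathbf Z$ and its colliders lie in $\mathrm{An}(\{X,Y\}\cup\mathbf Z)$. It is *strictly open* if, in addition, all its colliders lie in $\mathbf Z$. An *inducing path* is a collider path whose interior vertices are ancestors of its ends.

We use four published results. The first three are from Richardson and Spirtes (2002).

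- **(F1)** (Theorem 3.18.) $X\perp Y\mid\mathbf Z$ holds exactly when $\mathbf Z$ separates $X$ from $Y$ in the augmented graph of the subgraph induced on $\mathrm{Ant}(\{X,Y\}\cup\mathbf Z)$.
- **(F2)** (Theorem 4.2.) An ancestral graph is maximal exactly when no inducing path joins two non-adjacent vertices.
- **(F3)** (Section 6.) Every MAG arises from a DAG by marginalizing and conditioning. Conditioning is needed only for undirected edges.
- **(F4)** (Zhang, 2008.) Given the skeleton of a MAG and a separating set for each non-adjacent pair, the rules R0–R10 produce its PAG.

By (F1), Initialize computes the augmented graph, and $\mathrm{MB}(X)$ separates $X$ from every other vertex outside $\mathrm{MB}(X)$.

## Appendix B: Proofs

### B.1 Preliminary Lemmas

Lemmas 1–4 are standard facts about ancestral graphs. We prove them in the form needed here.

**Lemma 1.** *(a) Every vertex of a walk is anterior to an end or a collider of the walk. (b) The following are equivalent: $X\not\perp Y\mid\mathbf Z$; an open walk joins $X$ and $Y$; a strictly open walk joins them.*

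*Proof.* (a) Leave a non-collider along an edge at which it has a tail. No arrowhead meets an undirected edge, so we keep leaving through tails until we reach an end or a collider.

(b) An m-connecting path becomes a strictly open walk if, at each collider outside $\mathbf Z$, we follow a shortest directed path to $\mathbf Z$ and return. Conversely, an open walk lies in $\mathrm{Ant}(\{X,Y\}\cup\mathbf Z)$ by (a). List its ends and non-colliders in order. Consecutive distinct entries are joined by a collider path, obtained by deleting loops. The list avoids $\mathbf Z$, so (F1) gives dependence. ∎

**Lemma 2.** *If $X\perp Y\mid\mathbf S$ and no single vertex can be deleted from $\mathbf S$ while preserving this, then $\mathbf S\subseteq\mathrm{Ant}(\{X,Y\})$.*

*Proof.* Otherwise choose $V$ maximal in $\mathbf S\setminus\mathrm{Ant}(\{X,Y\})$ for the anterior preorder. Some walk between $X$ and $Y$ is strictly open given $\mathbf S\setminus\{V\}$, and it must contain $V$. By Lemma 1(a), $V$ is anterior to a collider $V'\in\mathbf S\setminus\{V\}$. Then $V'\notin\mathrm{Ant}(\{X,Y\})$, so maximality makes $V'$ anterior to $V$. As $V'$ has an arrowhead, this gives a directed cycle. ∎

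**Lemma 3.** *If $W\in L(X)$ and $\mathrm{Bd}(X)\subseteq\mathbf Z\subseteq(\mathrm{Bd}(X)\cup L(X))\setminus\{W\}$, then $X\perp W\mid\mathbf Z$. In particular, Settle$(X,\mathrm{Bd}(X))$ settles $X$.*

*Proof.* A strictly open walk from $X$ to $W$ would lie in $\mathrm{Ant}(\{X,W\}\cup\mathbf Z)$, which contains no child or spouse of $X$. Its second vertex would therefore be a non-collider in $\mathrm{Bd}(X)\subseteq\mathbf Z$. ∎

**Lemma 4.** *An inducing path from $U$ to a non-adjacent vertex $V$ is bidirected. Its second vertex is a proper ancestor of $V$, and its penultimate vertex is a proper ancestor of $U$.*

*Proof.* The second vertex has an arrowhead on its edge with $U$, so it lies in $\mathrm{An}(V)\setminus\mathrm{An}(U)$. Likewise, the penultimate vertex lies in $\mathrm{An}(U)\setminus\mathrm{An}(V)$. A tail at $U$ would give $\mathrm{An}(U)\subseteq\mathrm{An}(V)$, a contradiction. The same holds at $V$. ∎

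Algorithm 1 and Lemma 2 give two invariants.

- **(I1)** The graph $\mathcal G$ contains the skeleton and is contained in the augmented graph. Two vertices at distance two in $\mathcal G$ have a stored separating set. Every stored set satisfies $\mathrm{Sep}(X,Y)\subseteq\mathrm{Ant}(\{X,Y\})$.
- **(I2)** If $\mathbf S=\mathrm{Sep}(X,W)$ is stored and $U\in N(X)\setminus\mathbf S$, then $X\not\perp U\mid\mathbf S$.

### B.2 Proof of Proposition 1

Fix the first edge $XV$ of a collider path from $X$. The path ends in $\mathbf D\cup\mathrm{Pa}(\mathbf D)$, where $\mathbf D$ is the district of $V$. Hence $b\le\Delta k$.

For any district $\mathbf D$, any two vertices of $\mathbf F=\mathbf D\cup\mathrm{Pa}(\mathbf D)$ are joined by a collider path inside $\mathbf F$. Suppose that $\mathbf F\subseteq\mathbf A\cup\mathbf B\cup\mathbf C$ meets both sides of a split $\mathbf A\perp\mathbf B\mid\mathbf C$. A shortest collider path in $\mathbf F$ from $\mathbf A$ to $\mathbf B$ has its interior in $\mathbf C$ and is therefore open, a contradiction. So $\mathbf F$ passes intact to one side of each split, and eventually to a leaf. ∎

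### B.3 Proof of Theorem 1

(a) Suppose that $W$ is a witness against $U\in\mathrm{Bd}(X)$. Take a walk from $W$ to $U$ that is strictly open given $\mathrm{Sep}(X,W)$, and append the edge to $X$. This edge has a tail at $U$, so the new walk is open, a contradiction.

(b) Let $T\to U$, where $U\in C(X)\setminus\mathrm{Ant}(X)$ and $T\ne X$. If $T\notin N(X)$, then by (I1) the set $\mathrm{Sep}(X,T)$ is stored and omits $U$. This makes $T$ a witness against $U$. Hence $T\in N(X)$.

Suppose that $W$ is a witness against $T$, and put $\mathbf S=\mathrm{Sep}(X,W)$. By (I2), there are strictly open walks from $T$ to both $X$ and $W$. If $T\in\mathrm{An}(\mathbf S)$, their concatenation is open whether or not $T$ is a collider on it. So $T\notin\mathrm{An}(\mathbf S)$, and in particular $U\notin\mathbf S$.

Also $U\ne W$, since $W\notin N(X)$. Appending $T\to U$ to the walk from $W$ to $T$ shows that $W$ is a witness against $U$. This contradiction proves $T\in C(X)$.

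(c) Let $U\in C(X)$ be settled and not adjacent to $X$ in $\mathcal M$. Since $X$ is clean, $U\notin\mathrm{Ant}(X)$. Since $U$ is settled, $X\notin L(U)$. Thus some child or spouse $T$ of $U$ lies in $\mathrm{Ant}(X)\setminus\{X\}$.

If $T\notin N(X)$, then $\mathrm{Sep}(X,T)$ is stored and lies in $\mathrm{Ant}(X)$, so $T$ is a witness against $U$. Hence $T\in N(X)\cap\mathrm{Ant}(X)=\mathrm{Bd}(X)$. ∎

### B.4 Proof of Theorem 2

Put $\mathbf J=C(X)\setminus\mathrm{An}(X)$, so that $C(X)=\mathrm{Pa}(X)\cup\mathbf J$. Let $\mathbf E$ consist of the vertices of $\mathbf J$ within distance two of $X$ in $\mathcal M$. Then $|\mathrm{Pa}(X)\cup\mathbf E|\le d^2$.

By Theorem 1(c), each vertex of $\mathbf J\setminus\mathbf E$ is unsettled and so has at least $h$ parents. By Theorem 1(b) and the definition of $\mathbf E$, these parents lie in $\mathbf J$. Directed edges within $\mathbf J$ therefore contribute at least $d(|\mathbf J|-|\mathbf E|)$ to the degree sum of $\mathbf J$, which is at most $d|\mathbf J|$.

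Let $\mathbf J_0$ consist of the vertices of $\mathbf J$ incident to a bidirected edge or to an edge with its other end outside $\mathbf J$. The degree count gives $|\mathbf J_0|\le d|\mathbf E|\le d^3$.

Each $V\in\mathbf J\setminus\mathbf E$ has $|\mathrm{MB}(V)|>d^2$, so some collider path from $V$ has at least three edges. Hence $V$ or one of its children has a spouse. It follows that $V\in\mathbf J_0\cup\mathrm{Pa}(\mathbf J_0)$. Altogether,
$$
|C(X)|\le d^2+d^3+d^4\le2d^4. \qquad ∎
$$

### B.5 Proof of Theorem 3

Call an edge of $\mathcal G$ *false* if it is absent from $\mathcal M$. A false edge $XY$ has $Y\notin L(X)$ and $X\notin L(Y)$. Therefore neither end is anterior to the other. Some child or spouse of $X$ is anterior to $Y$, and it cannot be a child. So $X$ has a spouse, as does $Y$, and neither lies in $\mathrm{Un}$.

Choose a false edge $XY$ that minimizes $|\mathrm{Ant}(\{X,Y\})|$. Put
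$$
\mathbf A=\mathrm{Ant}(\{X,Y\})\cup\mathrm{Un},\qquad
\mathbf Z=\mathrm{Hull}(\{X,Y\}\cup\mathrm{Bd}(X)\cup\mathrm{Bd}(Y)).
$$
Note that $\mathrm{Ant}(\mathbf A)=\mathbf A$. A false edge $X'Y'$ inside $\mathbf A$ lies in $\mathrm{Ant}(\{X,Y\})$, so minimality gives $\mathrm{Ant}(\{X',Y'\})=\mathrm{Ant}(\{X,Y\})$. Neither $X$ nor $Y$ is anterior to another vertex of this set. Hence $\{X',Y'\}=\{X,Y\}$. By (I1), we obtain:

> (∗) Every pair in $\mathbf A$ at distance two in $\mathcal M$, other than $\{X,Y\}$, has a stored separating set.

**Step 1: $\mathbf Z\subseteq\mathbf A$.** Suppose that a chain with ends in $\mathbf A$ has terms outside $\mathbf A$. Choose such a term $W_i$ that is not a proper ancestor of another such term. By (I1), and since $W_i\notin\mathrm{Un}$, it is a proper ancestor of $W_{i-1}$ or $W_{i+1}$. That term must also lie outside $\mathbf A$, a contradiction.

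**Step 2: Distinct vertices of $\mathbf Z$ joined by a collider-free walk with interior outside $\mathbf Z$ are adjacent in $\mathcal M$.** Otherwise take a shortest such walk $W_0,\dots,W_r$ between a non-adjacent pair. It lies in $\mathbf A$ by Lemma 1(a).

For $0<i<r$, the vertices $W_{i-1}$ and $W_{i+1}$ are distinct and non-adjacent. If they were not, we could shorten the walk without creating a collider. Indeed, if the preceding edge has an arrowhead at $W_{i-1}$, the walk continues $W_{i-1}\to W_i\to W_{i+1}$. The two vertices are then distinct, and any edge between them has a tail at $W_{i-1}$. The argument at $W_{i+1}$ is symmetric.

If $\{W_{i-1},W_{i+1}\}=\{X,Y\}$, the non-collider $W_i$ lies in $\mathrm{Bd}(X)\cup\mathrm{Bd}(Y)\subseteq\mathbf Z$, which is excluded. So (∗) gives a stored separating set for this pair, and that set must contain $W_i$. The walk is therefore a chain. Its interior then lies in $\mathbf Z$, a contradiction.

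**Step 3: Separation.** Put $\mathbf S=(\mathbf Z\cap\mathrm{MB}(Y))\setminus\{X\}$, and suppose that $X\not\perp Y\mid\mathbf S$. Take a shortest strictly open walk $\pi$ from $Y$ to any vertex $W\in\mathbf Z\setminus(\mathbf S\cup\{Y\})$. Its interior visits to $\mathbf Z$ lie in $\mathbf S$, so they are exactly its colliders. Its visits to $\mathbf Z$ are distinct, since a loop at a repeated collider could be deleted.

Call a subsequence of these visits *admissible* if it runs from $Y$ to $W$ and any two consecutive terms $U,U'$ satisfy both conditions below:

- $U$ and $U'$ are adjacent in $\mathcal M$;
- every collider of $\pi$ strictly between them lies in $\mathrm{An}(\{U,U'\})$.

The full sequence is admissible by Step 2. Take a minimal admissible subsequence. We claim that it is a collider path in $\mathcal M$.

Suppose that $V$ is a non-collider between consecutive terms $U,V,U'$. Since $V$ is a collider of $\pi$, it is not in $\mathrm{Un}$. By symmetry, assume $V\to U$. The section of $\pi$ between $U$ and $U'$ has its non-colliders outside $\mathbf Z$ and its colliders in $\mathrm{An}(\{U,U'\})$. So no subset of $\mathbf Z$ separates $U$ from $U'$. By minimality of the subsequence, they are non-adjacent.

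A stored separating set for this pair would lie in $\mathbf Z$, by the definition of the hull. Thus (∗) forces $\{U,U'\}=\{X,Y\}$. By Lemma 1(a), the section between $U$ and $V$ lies in $\mathrm{Ant}(U)$. The vertex next to $U$ on it therefore belongs to $\mathrm{Bd}(U)\subseteq\mathbf Z$ and has a tail on that edge. It is a non-collider of $\pi$ in $\mathbf Z$, which is impossible. This proves the claim.

Consequently $W\in(\mathbf Z\cap\mathrm{MB}(Y))\setminus\mathbf S$, so $W=X$. The interior of the collider path lies in $\mathbf A\setminus\mathrm{Un}\subseteq\mathrm{An}(\{X,Y\})$. It is an inducing path, contrary to (F2). ∎

### B.6 Proof of Theorem 4

The next two lemmas concern the branch without selection bias.

**Lemma 5.** *After each Sweep, the marked, settled and clean vertices coincide. Moreover, $\mathbf P$ is the set of vertices all of whose ancestors are settled.*

*Proof.* A marked vertex is settled by Theorem 1(a) and Lemma 3. This includes every vertex with a blanket of size at most $d^2$. Vertices with fewer than $h$ parents were settled in the first step of Phase 2. Theorem 2 now applies, so every clean vertex has a small candidate set and is marked.

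Let $\mathbf P^*$ be the set of vertices whose ancestors are all settled. Since $\mathrm{Pa}(X)\subseteq C(X)$, we have $\mathbf P\subseteq\mathbf P^*$.

Conversely, let $X\in\mathbf P^*$. Candidate sets only shrink. By Theorem 1(b), each vertex of $C(X)\setminus\mathrm{An}(X)$ therefore belonged, with its parents, to the set $\mathbf K$ used when $X$ was marked. It was settled at that time. Thus $\mathrm{An}(X)\cup C(X)$ consists of settled vertices, and it is closed under parents by Theorem 1(b). Hence $C(X)\subseteq\mathbf P^*$, which gives $\mathbf P^*\subseteq\mathbf P$. ∎

**Lemma 6.** *Search$(Y,r)$ considers $O((b+1)^r)$ guesses. If $Y\notin\mathbf P$, $\mathrm{Pa}(Y)\subseteq\mathbf P$ and $|\mathrm{Sp}(Y)|\le r$, it makes $Y$ clean.*

*Proof.* For $V\in\mathbf P$, Theorem 1(c) shows that at most $d^2$ vertices $T\in\mathbf P$ have $V\in C(T)$. This bounds the number of guesses.

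Consider the guess $\mathbf R=\mathrm{Sp}(Y)\cap\mathbf P$ and $\Gamma_V=\mathrm{Ch}(V)\cap\mathbf P$, which is available by Theorem 1(a). We claim that $\mathbf D\cap\mathbf P=\mathrm{De}(\mathbf R)\cap\mathbf P$.

Along a chain, if $W_i$ is a proper descendant of $W_{i-1}$, then (I1) makes $W_{i+1}$ a proper descendant of $W_i$. This gives one inclusion.

For the other, take a shortest directed path from $V\in\mathbf R$ to a descendant in $\mathbf P$. It lies in $\mathbf P$, so its vertices are clean. Vertices two steps apart on it are non-adjacent in $\mathcal M$, and hence in $\mathcal G$. Their stored separating set contains the middle vertex. The path is therefore a chain, which proves the claim.

The set $\mathbf P$ is closed under ancestors and omits $Y$. So $\mathbf Z$ contains no descendant of a child or spouse of $Y$, that is, $\mathbf Z\subseteq\mathrm{Pa}(Y)\cup L(Y)$. It also contains every ancestor of $Y$ in $\mathrm{MB}(Y)$. By Lemma 3, only calls with $W\in\mathrm{Pa}(Y)$ find dependence. The guess is not abandoned, and $Y$ becomes clean. ∎

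**Phase 2 settles every vertex.** With selection bias, Lemma 3 handles all vertices with $|\mathrm{Bd}(Y)|<\Delta$. Any other vertex has $\mathrm{MB}(Y)=\mathrm{Bd}(Y)$ and is settled from the start.

Without selection bias, consider the end of the while loop. Let $Y\notin\mathbf P$ have $\mathrm{Pa}(Y)\subseteq\mathbf P$. By Lemma 5, $Y$ is neither settled nor clean, so it has at least $h$ parents. It was searched with the current value of $\mathrm{MB}(Y)\cap\mathbf P$, which contains its parents. By Lemma 6 it has at least $h$ spouses. It therefore has no children.

It follows that every vertex outside $\mathbf P$ has all its parents in $\mathbf P$. Otherwise, a minimal ancestor of it outside $\mathbf P$ would have a child. By Lemma 6, the final searches make all remaining vertices clean, and the final Sweep settles them.

**Soundness and completeness.** By Theorems 1(a) and 3, each pass of Phase 3 deletes an edge until $\mathcal G$ is the skeleton. Every non-adjacent pair has either a stored separating set or the separating set $\mathrm{MB}(X)$. By (F4), the output is the PAG.

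**Number of tests.** Assume $b\ge1$, since otherwise only the blanket tests are made.

- Computing the blankets takes $\binom n2$ tests.
- Store is called at most once for each pair within distance two in the augmented graph. There are $O(nb^2)$ such pairs. Its input set has size at most $b$, so each call makes $O(b^2)$ tests, excluding nested calls of Store. The total is $O(nb^4)$. This also covers every successful Try.
- The initial enumeration in Phase 2 takes $O(nb^\Delta)$ tests with selection bias and $O(nb^h)$ without it.
- Each vertex is marked once, so all Sweeps together take $O(nb)$ tests.
- The set $\mathbf P$ only grows, so each vertex is searched at most $b+1$ times with $r=h-1$, and at most once with $r=h$. Each guess makes at most $d+1$ unsuccessful tests. The total is $O(nb^h)$.
- Phase 3 has $O(nb)$ triples $(X,Y,\mathbf Q)$. For each, $S(X,Y,\mathbf Q)$ only grows and so takes at most $b+1$ values. With caching, this takes $O(nb^2)$ tests.

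The total is $O(n^2+nb^4+nb^h)$ without selection bias and $O(n^2+nb^4+nb^\Delta)$ with it. Proposition 1 completes the proof. ∎

### B.7 Proof of Theorem 5

By (F3), it suffices to construct MAGs.

**Lemma 7.** *Consider a random MAG on $v\le n$ vertices for which no skeleton has probability above $1/6$. Suppose that each test has a fixed default answer that is wrong with probability at most $\varepsilon$. Form the disjoint union of $\lfloor n/v\rfloor$ independent copies, padded with isolated vertices. An algorithm that recovers its skeleton with probability at least $2/3$ makes $\Omega(n/(v\varepsilon))$ tests in expectation.*

*Proof.* Select one copy, and fix the other copies and the algorithm's random choices. Only tests with both endpoints in the selected copy depend on it. Put $q=\lfloor1/(6\varepsilon)\rfloor$.

With probability at least $5/6$, the run agrees with the run under default answers through its first $q$ such tests. If it agrees and stops after at most $q$ of them, its output is a fixed graph, which is correct with probability at most $1/6$. So the probability of success with at most $q$ such tests is at most $1/3$.

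After averaging, more than $q$ such tests are made with probability at least $1/3$. Sum over the copies. ∎

A single uniformly random edge on $v=n$ vertices gives the bound $\Omega(n^2)$. This also proves the theorem for bounded $k$. For large $k$, we choose the parameter $m$ below so that the number of vertices satisfies $v\le k$ and $v=\Theta(k)$.

#### Part (a)

**Construction.** Let $h=\lceil\Delta/2\rceil\ge4$ and $m\ge h$. Colors $j\in\{1,\dots,h\}$ are read modulo $h$. The *base graph* has three kinds of vertices.

1. **Hubs.** Each hub $H_j$ is a bidirected path on $3m$ vertices.
2. **Rails.** For each color $j$, join each consecutive pair in the list $H_{j+1},\dots,H_{j+h-1}$ by a new bidirected path with interior vertices $g_1,\dots,g_m$. These are the $h-2$ rails of color $j$. All rail ends use distinct hub vertices.
3. **Inner vertices.** Each color $j$ has two directed paths
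$$
\alpha_{1-3m}\to\cdots\to\alpha_m,\qquad \beta_m\to\cdots\to\beta_1,
$$
and vertices $p_{j,t}$ with $\alpha_t\to p_{j,t}\leftarrow\beta_t$ for $1\le t\le m$.

For each color $j$, add the following edges.

- On every rail of color $j$, add $g_t\to\alpha_{t+1}$ for $t<m$ and $g_t\to\beta_{t-1}$ for $t>1$.
- Make the $i$th vertex of $H_{j-1}$ a parent of $\alpha_{i-3m}$.
- Give each of the $6m$ inner vertices one spouse in $H_j$, using each hub vertex twice.

On a rail of color $j$, the vertex $g_t$ is an ancestor of $p_{j,s}$ exactly when $s\ne t$.

Choose $t_1,\dots,t_h$ independently and uniformly from $\{1,\dots,m\}$. Call $g_{t_j}$ the *gate* of each rail of color $j$. Add a vertex $Y$ with parents $p_{1,t_1},\dots,p_{h,t_h}$. For each $j<h$, make the gate of the first rail of color $j$ a spouse of $Y$.

All hub and rail vertices except the gates are ancestors of $Y$, and no gate is. The graph has $h(h+7)m+1$ vertices and degree at most $\max\{6,h+2,2h-1\}\le\Delta$. Different choices of the $t_j$ give different skeletons.

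**The graph is a MAG.** It has no directed cycle. Hub and rail vertices have no parents, and the inner descendants of $H_j$ have color $j+1$. Since no gate is an ancestor of $Y$, the graph is ancestral.

By Lemma 4, both ends of an inducing path between non-adjacent vertices have parents. If they are inner vertices of colors $j$ and $j'$, the same lemma gives $j'\equiv j+1$ and $j\equiv j'+1$, which is impossible.

Otherwise the ends are $Y$ and an inner vertex $V$ of color $j$. The second vertex is then a gate of color $j$, and the penultimate vertex lies in $H_j$. Inner vertices have only one spouse and cannot be interior to the path. To enter $H_j$, the path must therefore traverse a whole rail of a color other than $j$. The gate of that rail is not an ancestor of $Y$ or $V$, a contradiction. By (F2), the graph is maximal.

**Default answers.** Since $Y$ has no children, a test that does not involve $Y$ has the same answer as in the base graph. Use this answer as its default. For a test $U\perp V\mid\mathbf Z$ involving $Y$, use "dependent".

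Fix such a test. Let $\mathbf Q$ be the set of ancestors of $(\{U,V\}\cup\mathbf Z)\setminus\{Y\}$ in the base graph. It does not depend on the $t_j$. Call $t$ *special* for color $j$ if, on some rail of that color, it is the least or greatest index with $g_t\notin\mathbf Q$. Each color has at most $2h$ special indices.

Suppose that $t_j$ is not special. We claim that each rail of color $j$ can be crossed by a walk with arrowheads at both ends, non-colliders outside $\mathbf Z$, and colliders in $\mathbf Q\cup\mathrm{An}(Y)$. If its gate lies in $\mathbf Q$, use the rail itself. Otherwise there are indices $i<t_j<i'$ with $g_i,g_{i'}\notin\mathbf Q$. Replace the section between them by
$$
g_i\to\alpha_{i+1}\to\cdots\to p_{j,t_j}\leftarrow\cdots\leftarrow\beta_{i'-1}\leftarrow g_{i'}.
$$
The non-colliders are descendants of $g_i$ or $g_{i'}$ in the base graph, so they lie outside $\mathbf Z$. The collider $p_{j,t_j}$ is a parent of $Y$. This proves the claim.

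Now suppose that $t_j$ is not special for at least two colors. The rails of any two colors connect all hubs. Each base vertex lies in a hub or reaches one by a bidirected path with no gate in its interior and with all interior vertices on one rail. So any two base vertices are joined by an open walk.

If $Y$ is an endpoint of the test, choose one of the two colors with $j<h$. If $p_{j,t_j}\notin\mathbf Z$, start the walk with $Y\leftarrow p_{j,t_j}\leftrightarrow H_j$. Otherwise all non-gate vertices of the first rail of color $j$ lie in $\mathbf Q$. Since $t_j$ is not special, its gate lies in $\mathbf Q$ too. Start from $Y$ through this gate and follow the rail to a hub. In both cases the walk extends to an open walk to the other endpoint.

Independence thus requires $t_j$ to be special for at least $h-1$ colors. This has probability at most $h(2h/m)^{h-1}$. Lemma 7 gives $\Omega(nk^{h-2})$.

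#### Part (b)

**Construction.** Let $D\ge2$ be the even number in $\{\Delta-6,\Delta-5\}$. Put $r=D/2+1$ and $\ell=4m$. Place $D\ell$ vertices on a circle, and join those at cyclic distance at most $r$ by undirected edges. These vertices form $\mathrm{Un}$. Partition them into $\ell$ groups of size $D$.

Add vertices $w_1,\dots,w_{2\ell}$, where $w_i$ has color $i\bmod4$, and the following edges.

- For $i\le\ell$, each vertex of group $i$ is a parent of both $w_i$ and $w_{\ell+i}$.
- For $i\le2\ell-4$, add $w_i\to w_{i+4}$.
- Form the *spine* $w_1\leftrightarrow\cdots\leftrightarrow w_\ell$.
- Give each *late* vertex $w_{\ell+i}$ the spouse on the spine whose index is congruent to $i+2$ modulo $\ell$.

The graph has $v=(D+2)\ell$ vertices and degree at most $D+5\le\Delta$.

**The graph is a MAG.** Directed paths among the $w_i$ preserve color, while any three consecutive vertices of a bidirected path have distinct colors. So the graph is ancestral. By Lemma 4, an inducing path between non-adjacent vertices would be bidirected. It would have at least three vertices and use only the two colors of its ends, which is impossible.

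**Default answers.** Relabel the vertices uniformly at random, and use "dependent" as the default for every test. Any given skeleton has probability at most $\Delta/(v-1)$, since this bounds the probability of any given edge.

Fix a test with conditioning set $\mathbf Z$ of size $z$. Independence requires both of the following events.

1. *The set $\mathbf Z$ misses all $m$ late vertices of some color.* Otherwise the spine lies in $\mathrm{An}(\mathbf Z)$. Every vertex is on the spine or has an edge into it, so an open walk exists.
2. *The set $\mathbf Z$ contains the parent group of an endpoint, or two disjoint runs of $r$ consecutive vertices on the circle.* Otherwise $\mathrm{Un}\setminus\mathbf Z$ is connected, and each endpoint lies in it or has a parent in it. Again an open walk exists.

Condition on the positions of the two endpoints. Then $\mathbf Z$ is a uniform $z$-subset of the other $v-2$ vertices. Fix $\mathbf F\subseteq\mathrm{Un}$ of size $f\in\{D,D+2\}$, and let $\Lambda$ be the set of late vertices of one color. For $z\ge f$,
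$$
\Pr(\mathbf F\subseteq\mathbf Z,\ \Lambda\cap\mathbf Z=\emptyset)
\le\Bigl(\frac{z}{v-2}\Bigr)^{f}\Bigl(1-\frac{m-2}{v}\Bigr)^{z-f}=O(v^{-f}).
$$
The last bound is uniform in $z$, because $(m-2)/v$ is bounded below by a positive constant. For $z<f$ the probability is zero.

There are four colors, at most two relevant parent groups, and at most $v^2$ pairs of runs. So independence has probability $O(v^{-D}+v^2v^{-D-2})=O(v^{-D})$. Lemma 7 gives $\Omega(nk^{D-1})$, and $D-1\ge\Delta-7$. ∎

### B.8 Proof of Proposition 2

We hide a single separating set, as in earlier exponential lower bounds (e.g., Franquesa Monés et al., 2026).

Let $\mathcal M_0$ consist of $X\to Y$ and a set $\mathbf W$ of $n-2$ common children of $X$ and $Y$. Its width is three, and it decomposes into the leaves $\{X,Y,W\}$ for $W\in\mathbf W$.

For $\mathbf I\subseteq\mathbf W$, obtain the ancestral graph $\mathcal M_{\mathbf I}$ by deleting $X\to Y$ and making both edges at each vertex of $\mathbf I$ undirected. In all these graphs, including $\mathcal M_0$, two vertices of $\mathbf W$ are separated exactly by the sets that contain $X$ and $Y$. In $\mathcal M_{\mathbf I}$, the relation $X\perp Y\mid\mathbf Z$ holds exactly when $\mathbf Z=\mathbf I$.

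Thus $\mathcal M_{\mathbf I}$ is a MAG whose skeleton differs from that of $\mathcal M_0$, and only the test $X\perp Y\mid\mathbf I$ distinguishes them. A correct algorithm must perform all $2^{n-2}$ of these tests on $\mathcal M_0$. ∎
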